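# A Short Proof of Counterfactual Identification and Bounds with Imperfect Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result of Su et al., Proposition 1 of *Counterfactual Fairness with Imperfect Causal Graphs*, gives an identifiability criterion, a formula and bounds for a counterfactual prediction when only a CPDAG is known. **As printed, the proposition is false, so it cannot be proved at its printed strength.** A model with three binary attributes refutes its sufficient condition, its formula and its bounds. We give a one-page elementary proof of a corrected proposition, and we show that each correction is necessary. The corrected result contains each printed claim for every graph and context in which that claim is valid. In particular, it proves the printed unidentifiability claim in full, and the printed bounds at the individual level.

## Introduction

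Counterfactual fairness (Kusner et al. 2017) compares the prediction a person receives with the one they would have received had their sensitive attribute been different. The second prediction is never observed. One must therefore decide when data determine its distribution, and bound it when they do not.

Earlier work falls into two groups. The first assumes a *known graph*. Shpitser and Pearl (2008) give complete identification algorithms based on counterfactual graphs and c-component factorization. Wu, Zhang, and Wu (2019) apply these tools to fairness. Theirs is the closest earlier work, and both the descendant criterion and the max–min form of the bounds go back to it. The second group allows an *equivalence class of graphs*. Fang et al. (2022) and Zuo et al. (2022) classify ancestral relations, and LaPlante and Perković (2025) identify conditional interventional effects. Park and Lee (2026) give a complete counterfactual identification algorithm for partial ancestral graphs, a different model class that allows hidden confounding.

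Su et al. state a closed-form result for completed partially directed acyclic graphs (CPDAGs). It meets two obstacles. *First*, an intervention changes descendants even when they are outside the conditioning context. *Second*, equivalent graphs can each identify the query and still give different answers. Our comments concern the printed statement. We have not seen the extended version to which its proof is deferred.

Our contributions are as follows.

- **Short proof.** One expectation identity gives the bounds, and one independence then gives the formula. Coupling two entries of one random table gives unidentifiability. No counterfactual graph, c-component, do-calculus rule or completeness theorem is used.
- **Exact scope.** We determine the graphs and contexts for which each printed claim holds.
- **Counterexample.** We give a faithful model that can be checked by hand.

The ingredients are classical. Invariance of non-descendants underlies Lemma 1 of Kusner et al. (2017). The corrected formula is a conditional form of the back-door formula for the effect of treatment on the treated (Shpitser and Pearl 2009, Corollary 1). Random tables are the response functions of Balke and Pearl (1994), and our coupling is the one attaining the upper Fréchet bound. Testing descendants by d-separation follows Fang et al. (2022). The condition on undirected edges has analogues in LaPlante and Perković (2025) and Park and Lee (2026). We prove what we use of these results.

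## Preliminaries

### Structural Causal Model

Let $\mathcal V=\{S\}\cup\mathcal X$, where $S$ is the sensitive attribute. Every variable has a finite domain with at least two values. A CPDAG $\mathcal G^*$ represents a class $[\mathcal G^*]$ of DAGs with the same d-separations, and hence the same factorizing distributions. An edge is undirected when both orientations occur in the class. Its endpoints are then *siblings*.

A *compatible model* consists of a DAG $\mathcal D\in[\mathcal G^*]$, equations $V=f_V(pa(V),U_V)$ for $V\in\mathcal V$, and a predictor $\hat Y=h(S,\mathbf X,U_{\hat Y})$. All the noises are mutually independent. As is usual in identification theory, $P(\mathbf v)$ is assumed strictly positive.

Every positive $P$ that factorizes over $\mathcal D$ is realized by a *table model*. Here $U_V$ is a table of independent entries $U_V(\pi)\sim P(V\mid pa(V)=\pi)$, one for each parent value $\pi$, and the equation is $V=U_V(pa(V))$.

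Let $de(S)$ be the set of variables in $\mathcal X$ that descend from $S$ in every DAG of the class. Let $\mathrm{PosDes}(S)$ be the set of those that do so in some DAG but not in all. Put $A_S=de(S)\cup\mathrm{PosDes}(S)$.

### Counterfactual Fairness

Fix values $s\ne s'$, a prediction $\hat y$, and a context $\mathbf Z=\mathbf z$ on a set $\mathcal Z\subseteq\mathcal X$. Counterfactual fairness compares the observable probability $P(\hat y\mid s',\mathbf z)$ with

$$Q=P(\hat Y_{S\leftarrow s}=\hat y\mid S=s',\mathbf Z=\mathbf z).$$

We call $Q$ *identifiable* if any two compatible models with the same $P(\mathbf v)$ and $P(\hat y\mid\mathbf v)$ give it the same value. We abbreviate $\mathbf X_{S\leftarrow s}$ to $\mathbf X_s$ and write $g(\mathbf x)=P(\hat y\mid s,\mathbf x)$.

## The Proposed Proof

### Overview

For $W\subseteq\mathcal X$, define

$$\overline Q_W=\frac{\sum_{\mathbf x\setminus\mathbf z}P(s',\mathbf x)\,\max_{\mathbf w}g(\mathbf w,\mathbf x_{\mathcal X\setminus W})}{P(s',\mathbf z)}.\tag{1}$$

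The sum is over assignments $\mathbf x$ extending $\mathbf z$, and the maximum is over all values of $W$. Define $\underline Q_W$ in the same way with a minimum. In this notation, Proposition 1 of Su et al. makes four claims.

- **(C1)** If $\mathcal Z\cap A_S=\emptyset$, then $Q$ is identifiable.
- **(C2)** If $\mathcal Z\cap A_S=\emptyset$, then $Q=\overline Q_\emptyset=\underline Q_\emptyset$.
- **(C3)** If $\mathcal Z\cap A_S\ne\emptyset$, then $Q$ is unidentifiable.
- **(C4)** If $\mathcal Z\cap A_S\ne\emptyset$, then $\underline Q_{W_0}\le Q\le\overline Q_{W_0}$, where $W_0=de(S)\cup(\mathcal Z\cap\mathrm{PosDes}(S))$.

The printed bounds range over subsets of $W_0$. Using all of $W_0$ gives the widest interval, so (C4) is the weakest of these claims.

### Counterfactual Inference and Identification

**Theorem 1 (corrected proposition).** *For every CPDAG and every context, the following hold.*

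1. *If $\mathcal Z\cap A_S=\emptyset$, then $Q$ is identifiable once the parent set of $S$ is given. In particular, it is identifiable if $S$ has no sibling.*
2. *If $\mathcal Z\cap A_S=\emptyset$, then every compatible model satisfies*
$$Q=\frac{\sum_{\mathbf x\setminus\mathbf z}P(s',\mathbf x)\,P(\hat y\mid s,\mathbf n)}{P(s',\mathbf z)},\tag{2}$$
*where $\mathbf n$ is the restriction of $\mathbf x$ to the non-descendants of $S$ in the model's DAG.*
3. *If $\mathcal Z\cap A_S\ne\emptyset$, then $Q$ is unidentifiable. The ambiguity occurs at every positive $P(\mathbf v)$ that factorizes over the class, for almost every $g$. Whatever the context, every compatible model satisfies*
$$\underline Q_W\le Q\le\overline Q_W\qquad\text{whenever }A_S\subseteq W\subseteq\mathcal X.\tag{3}$$

*Proof.* Fix a compatible model. Split $\mathbf X$ into the descendants $\mathbf B$ of $S$ and the remaining variables $\mathbf N$. The intervention leaves $\mathbf N$ unchanged, and $U_{\hat Y}$ is independent of $(S,\mathbf X,\mathbf X_s)$. Hence

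$$Q=E[\,g(\mathbf X_s)\mid s',\mathbf z\,],\qquad \mathbf X_s=(\mathbf N,\mathbf B_s).\tag{4}$$

**Bounds.** If $W\supseteq A_S$, then $\mathbf X_s$ and $\mathbf X$ agree outside $W$. So $g(\mathbf X_s)$ lies between the minimum and the maximum over $\mathbf w$ of $g(\mathbf w,\mathbf X_{\mathcal X\setminus W})$. Taking expectations given $(s',\mathbf z)$ proves (3).

**Formula.** The vector $\mathbf B_s$ is a function of $\mathbf N$ and the noises of $\mathbf B$. These noises are independent of $(S,\mathbf N)$, so $\mathbf B_s$ is independent of $S$ given $\mathbf N$. Also, $\mathbf B_s=\mathbf B$ when $S=s$. Therefore

$$E[g(\mathbf X_s)\mid s',\mathbf n]=E[g(\mathbf X_s)\mid s,\mathbf n]=E[g(\mathbf X)\mid s,\mathbf n]=P(\hat y\mid s,\mathbf n).$$

If $\mathcal Z\cap A_S=\emptyset$, then $\mathbf Z$ is part of $\mathbf N$. Averaging over $\mathbf n$ given $(s',\mathbf z)$ proves (2).

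**Identifiability.** Formula (2) depends on the DAG only through the descendant set of $S$. A variable in $\mathcal X\setminus pa(S)$ is a descendant exactly when $pa(S)$ does not d-separate it from $S$. Indeed, a directed path from $S$ is open. Any other path from $S$ is blocked either at an initial parent or at its first collider, which descends from $S$. Equivalent DAGs with the same $pa(S)$ thus have the same descendant set, which proves part 1.

**Unidentifiability.** Suppose $\mathcal Z\cap A_S\neq\emptyset$, and fix $P$. Choose a DAG in the class with a directed path from $S$ to $\mathcal Z$, and stop the path at its first vertex $T\in\mathcal Z$. Let $\mathbf v=(s,\mathbf x)$ extend $\mathbf z$. Obtain $\mathbf v'$ from $\mathbf v$ by setting $S=s'$ and changing the value of every interior vertex of the path. Both assignments extend $\mathbf z$, so they give $T$ the same value $t$. They give its parents different values $\pi\ne\pi'$.

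The first model is the table model of $P$. The second differs only in that $U_T(\pi)$ and $U_T(\pi')$ are drawn by inverse-transform sampling from one shared uniform variable, with $t$ listed first. Every entry keeps its marginal law, so both models induce $P$. The probability that both entries equal $t$ rises strictly from $pp'$ to $\min(p,p')$, because $p=P(t\mid\pi)$ and $p'=P(t\mid\pi')$ lie in $(0,1)$.

For any assignment $\mathbf a$ extending $(s',\mathbf z)$, independence of the tables gives, in either model,

$$P(\mathbf X_s=\mathbf x,\mathbf V=\mathbf a)=P(s'\mid\mathbf a_{pa(S)})\prod_{V\in\mathcal X}P\big(U_V(\mathbf v_{pa(V)})=v_V,\ U_V(\mathbf a_{pa(V)})=a_V\big).$$

Only the factor of $T$ can differ between the models. It rises if $\mathbf a_{pa(T)}=\pi'$ and is otherwise unchanged. For $\mathbf a=\mathbf v'$ all other factors are positive: on the path the two entries are distinct, and off the path the two required values agree.

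Summing over $\mathbf a$ shows that $P(\mathbf X_s=\mathbf x\mid s',\mathbf z)$ is strictly larger in the second model. By (4), the difference between the two values of $Q$ is a nonzero linear function of $g$. It therefore vanishes only on a hyperplane. ∎

### Necessity of the Corrections

The next result is not needed for Theorem 1. It shows that no valid case of the printed proposition has been lost.

**Proposition 2.** *Fix any CPDAG and any context.*

1. *If $W\not\supseteq A_S$, then each inequality in (3) fails in some compatible model.*
2. *If $S$ has a sibling, then $Q$ is unidentifiable.*

*Proof.* For part 1, take $T\in A_S\setminus W$. For part 2, take a sibling $T$ of $S$. In either case, some DAG in the class has a directed path from $S$ to $T$. Fix an assignment $\mathbf v'$ extending $(s',\mathbf z)$, and let $t=v'_T$.

Set $S$ and all variables off the path to their values in $\mathbf v'$. Let each later vertex of the path take its value in $\mathbf v'$ if its predecessor does, and a fixed different value otherwise. To make $P$ positive, replace each equation, independently with probability $\varepsilon$, by a draw from any positive conditional distribution given the parents.

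When no replacement occurs, $\mathbf V=\mathbf v'$ and $T_{S\leftarrow s}\ne t$. For $g=\mathbf 1\{T=t\}$ and small $\varepsilon$, it follows that

$$Q<\tfrac12<P(T=t\mid s',\mathbf z).$$

In part 1, the right-hand side equals both $\underline Q_W$ and $\overline Q_W$. So the lower bound fails, and the upper bound fails for $1-g$. In part 2, realize the same $P$ by a table model on an equivalent DAG containing $T\to S$. There $T_{S\leftarrow s}=T$, so $Q$ equals the right-hand side. ∎

Requiring faithfulness would not change this conclusion. As the replacement distributions vary, the conditional probability tables fill an open set, and the unfaithful tables of a discrete DAG model have Lebesgue measure zero (Meek 1995).

Theorem 1 and Proposition 2 show that **$Q$ is identifiable if and only if $\mathcal Z\cap A_S=\emptyset$ and $S$ has no sibling.** They also give the exact scope of each printed claim, under its own hypothesis on $\mathcal Z\cap A_S$.

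| Printed claim | Valid exactly when | Valid cases follow from |
|---|---|---|
| (C1) identifiability | $S$ has no sibling | Theorem 1, part 1 |
| (C2) formula | $A_S=\emptyset$ | (3) with $W=\emptyset$ |
| (C3) unidentifiability | always | Theorem 1, part 3 |
| (C4) bounds | $\mathrm{PosDes}(S)\subseteq\mathcal Z$, as when $\mathcal Z=\mathcal X$ | (3) with $W=W_0$ |

One might instead read (C1) one DAG at a time, and read (C2) with the descendants integrated out under $S=s$. With those readings, both claims are exactly part 2 of Theorem 1.

## Case Study

Let $S$ be a fair bit, and let $R=S\oplus U_R$. Let $M=R\oplus U_M$ when $S=0$, and let $M$ be an independent fair bit when $S=1$. The noises $U_R$ and $U_M$ are independent Bernoulli$(1/4)$ variables. The joint probabilities, multiplied by 32, are:

| $(R,M)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $S=0$ | 9 | 3 | 1 | 3 |
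| $S=1$ | 2 | 2 | 6 | 6 |

No two variables are independent, either marginally or given the third. The distribution is thus faithful, and its CPDAG is the undirected triangle. We have $de(S)=\emptyset$ and $A_S=\{R,M\}$. Take $\hat Y=R$, $\hat y=1$, $s'=0$ and $s=1$. On the event $S=0$, we have $\hat Y_{S\leftarrow1}=1-R$.

**The criterion and the formula.** For $\mathcal Z=\emptyset$, the true value is $Q=P(R=0\mid S=0)=3/4$. Claim (C2) gives $P(R=1\mid S=0)=1/4$. A table model on an equivalent DAG containing $R\to S$ has the same distribution and $Q=1/4$, which refutes (C1). Formula (2) gives the correct value in each model.

**The bounds.** For the context $M=0$, we have $W_0=\{M\}$ and

$$Q=P(R=0\mid S=0,M=0)=\tfrac9{10},\qquad \overline Q_{W_0}=\tfrac1{10}.$$

This refutes (C4). Integrating $R$ out under $S=1$ does not repair the bound, since $\max_m P(\hat Y=1\mid S=1,M=m)=3/4$.

All these quantities are continuous in $g$. The failures therefore persist for nearby randomized predictors that use every input.

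**Attainability.** After their proposition, Su et al. remark that the bounds are attainable. This can fail even where the bounds are valid. Take the CPDAG $S\to R\leftarrow C$, the same predictor and query, and the context $(R,C)=(0,c)$. Suppose $P(R=1\mid S=0,c)=1/4$ and $P(R=1\mid S=1,c)=3/4$. Every compatible model has $Q\ge(3/4-1/4)/(3/4)=2/3$, while $\underline Q_{W_0}=0$. Accordingly, we do not claim that (3) is sharp for a given distribution.

## Conclusion

The printed proposition needs three changes. Identifiability also requires that $S$ have no undirected edge. The formula must integrate out the descendants under $S=s$. The bounds must vary every possible descendant, whether or not it is in the context. With these changes, the result follows from identity (4), one independence and one coupling. The practical message of Su et al. survives: (2) and (3) depend on the graph only through descendant sets of $S$.

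## References

Balke, A.; and Pearl, J. 1994. Counterfactual probabilities: Computational methods, bounds and applications. In *Uncertainty in Artificial Intelligence*.

Fang, Z.; Liu, Y.; Geng, Z.; Zhu, S.; and He, Y. 2022. A local method for identifying causal relations under Markov equivalence. *Artificial Intelligence*, 305: 103669.

Kusner, M.; Loftus, J.; Russell, C.; and Silva, R. 2017. Counterfactual fairness. In *Advances in Neural Information Processing Systems*.

LaPlante, S.; and Perković, E. 2025. Identifying conditional causal effects in MPDAGs. arXiv:2507.15842.

Meek, C. 1995. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*. arXiv:1302.4973.

Park, M. W.; and Lee, S. 2026. Counterfactual identification under Markov equivalence. arXiv:2612.36892.

Shpitser, I.; and Pearl, J. 2008. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9: 1941–1979.

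Shpitser, I.; and Pearl, J. 2009. Effects of treatment on the treated: Identification and generalization. In *Uncertainty in Artificial Intelligence*. arXiv:1205.2615.

Su, C.; Tan, Q.; Domeniconi, C.; Cui, L.; Wang, J.; and Yu, G. Counterfactual fairness with imperfect causal graphs. https://www.sdu-idea.cn/pubDetail?pubId=305.

Wu, Y.; Zhang, L.; and Wu, X. 2019. Counterfactual fairness: Unidentification, bound and algorithm. In *International Joint Conference on Artificial Intelligence*, 1438–1444.

Zuo, A.; Wei, S.; Liu, T.; Han, B.; Zhang, K.; and Gong, M. 2022. Counterfactual fairness with partially known causal graph. In *Advances in Neural Information Processing Systems*, 1238–1252.
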